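# Fast Alternately Linearized Implicit Iteration for Sparse M-matrix Riccati Flows and Matrix Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be the M-matrix of a nonsymmetric Riccati equation. Suppose that it has order $N$ and at most $s\ge N$ nonzero entries, and is scaled to have nonnegative row sums and diagonal entries at most 1. We show that all entries of the solution of the Riccati differential equation with zero initial value, at any time $t$, can be computed to absolute accuracy $\varepsilon$ in $Ns\exp(O(\sqrt{\Lambda\log\Lambda}))$ operations, where $\Lambda=\log(N(2+t)/\varepsilon)$. The same holds for the $k$th iterate of the alternately linearized implicit (ALI) method with parameter $\alpha\ge1$, where now $\Lambda=\log(N\alpha k/\varepsilon)$. The whole exponential $e^{-tK}$ needs only $Ns\Lambda^{O(1)}$ operations. For $s=O(N)$ and polynomially bounded parameters these bounds are $N^{2+o(1)}$. No symmetry, low rank, irreducibility or bound on a condition number is assumed. The algorithms are randomized and are analysed in exact arithmetic.

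**AMS subject classifications:** 15A24, 65F45, 65F60, 68W20

**Key words:** M-matrix, Riccati differential equation, ALI iteration method, matrix exponential.

## 1 Introduction

Let $A,B,C,D$ be real matrices of sizes $m\times m$, $m\times n$, $n\times m$, $n\times n$, and put

$$\mathcal R(X)=XCX-XD-AX+B,\qquad K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix}.\tag{1.1}$$

When $K$ is an M-matrix, $\mathcal R(X)=0$ is the M-matrix algebraic Riccati equation (MARE). Its differential equation is

$$X'(t)=\mathcal R(X(t)),\qquad X(0)=0.\tag{1.2}$$

In transport theory and fluid queues, the minimal nonnegative solution $S$ of the MARE describes a half-space or an infinite buffer. The matrix $X(t)$ describes a slab or buffer of size $t$. See [4,10,20] for background.

We use the following notation. Put $N=m+n$, and let $s\ge N$ bound the number of nonzero entries of $K$. The vector of ones is $\mathbf 1$, inequalities are entrywise, $\succeq$ is the semidefinite order, and $\|\cdot\|$ is the spectral norm. Throughout,

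$$k_{ij}\le0\ \ (i\ne j),\qquad K\mathbf 1\ge0,\qquad k_{ii}\le1.\tag{1.3}$$

Given $v>0$ with $Kv\ge0$, a diagonal similarity and a scalar factor bring an M-matrix to this form. Such a $v$ exists in the nonsingular and irreducible singular cases, and $v=\mathbf 1$ for Markov chains. Errors are measured after this scaling.

The ALI method of Bai, Guo and Xu [3] is the following.

> **The ALI method**
>
> Starting from $X_0=0$, solve for $k=0,1,\dots$
> $$\begin{cases}X_{k+1/2}(\alpha I+D-CX_k)=(\alpha I-A)X_k+B,\\(\alpha I+A-X_{k+1/2}C)X_{k+1}=X_{k+1/2}(\alpha I-D)+B.\end{cases}\tag{1.4}$$

**Theorem 1.1** ([3])**.** *If $K$ is a nonsingular M-matrix and $\alpha\ge\max k_{ii}$, then the $X_k$ are well defined and increase to $S$.*

Guan and Lu [11] reduced the cost of a step by freezing the coefficient matrices at shifts of $D$ and $A$. For sparse data, this makes the linear part of a step a matter of $N$ sparse solves. Two obstacles remain: the dense product $XCX$, and the number of steps. We ask whether an arbitrarily long run can be had for about the price of those $N$ solves.

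Existing methods do not achieve this. Doubling [12] reaches $X_k$ in $O(\log k)$ steps, but these involve dense products and inverses. A step costs $O(N^3)$ operations, or $N^{9/4+o(1)}$ with the matrix multiplication bound recently announced in [16]. Large-scale methods such as [13,24] require low-rank $B$ and $C$. The difficulty is already present for $e^{-tK}$, where uniformization has cost proportional to $t$, squaring is dense, and the fast rational method of [17] needs symmetry. Sparsified powers [2] have cost polynomial in $1/\varepsilon$.

In this paper we prove the following, with all entries computed to absolute accuracy $\varepsilon$.

- Under (1.3), $e^{-tK}$ can be computed in $Ns\Lambda^{O(1)}$ operations, where $\Lambda=\log(N(2+t)/\varepsilon)$ (Corollary 2.1).
- Under (1.3), $X(t)$ can be computed in $Ns\exp(O(\sqrt{\Lambda\log\Lambda}))$ operations. So can $X_k$ for $\alpha\ge1$, with $\Lambda=\log(N\alpha k/\varepsilon)$ (Theorem 3.2).
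- If also $K\mathbf 1\ge\eta\mathbf 1>0$, these two bounds hold for $f(K)$ and $f(D-CS)$ respectively, with $\Lambda=\log(N/(\eta\varepsilon))$. Here $f$ is any function, given by its values, that is analytic and bounded by 1 in the right half-plane and real on the real axis (Theorems 2.1 and 3.1).

We know of no earlier bounds of this kind for $X(t)$, $X_k$ or $e^{-tK}$. When $s=O(N)$ and $m,n$ are comparable, the exponent 2 cannot be lowered, because of the size of the output.

We count exact real operations, including square roots, comparisons, rounding, random bits and evaluations of $f$. The *cost* of a matrix is the length of a linear straight-line program that applies it to a vector, taken to be at least its dimensions. Reversing the program applies the transpose at the same cost, up to a constant. We rely on two known algorithms, both of which succeed with high probability.

**Lemma 1.1.** *Let $M$ be a Z-matrix of order $d$ with $s$ nonzero entries and $m_{ii}\le2$.*

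*(a)* ([8], with the reduction in [6]) *Suppose $Mw\ge\delta w$ and $M^Tw\ge\delta w$, where $\delta>0$ and $1\le w_i\le\kappa$. Then one can construct a linear map within $2^{-p}$ of $M^{-1}$. Its construction and its cost are $s(p+\log(d\kappa/\delta))^{O(1)}$.*

*(b)* ([1, Theorem 2]) *Suppose $M$ is a nonsingular M-matrix with $\|M^{-1}\|_1,\|M^{-1}\|_\infty\le\kappa$. Then a vector $x$ with $\|Mx-\mathbf 1\|\le1/4$ can be found in $s^{1+o(1)}\log^{O(1)}(d\kappa)$ operations.*

**Lemma 1.2** ([2])**.** *Let $M\ge0$ be an integer matrix of order $d$ whose $i$th row and $i$th column both sum to $g_i\in[1,\kappa]$. Put $W=(m_{ij}/\sqrt{g_ig_j})$, and let $0<\theta<1/4$. In $d^2(\log(d\kappa)/\theta)^{O(1)}$ operations one can find $\widetilde W\ge0$ with $d(\log(d\kappa)/\theta)^{O(1)}$ nonzero entries such that, for all $x,y$,*

$$|x^*(\widetilde W-W)y|\le\theta\,(\|x\|^2-\|W^Tx\|^2)^{1/2}(\|y\|^2-\|Wy\|^2)^{1/2}.$$

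Several other ideas are borrowed. Cyclic shifts come from ADI methods [19], and scattering matrices from Redheffer [20]. Cycle decompositions were used in [6] to control the skew part of a Laplacian. Sparsified squaring comes from [18,7,2], and continuation in a shift from [1]. Invariant distances and Möbius maps of matrix balls are classical [14], and contraction of Riccati maps appears in [5]. The new steps are the singular value bound of Lemma 2.2 and the nested compressions that it makes possible.

Section 2 treats cyclic shifts and functions of $K$. Section 3 presents the fast ALI method and its analysis. Section 4 gives two examples, and Section 5 concludes.

## 2 Cyclic shifts and functions of K

In this section $K\mathbf 1\ge\eta\mathbf 1>0$. Let $\Lambda$ exceed a large absolute constant and satisfy $N,1/\eta,1/\varepsilon\le e^{O(\Lambda)}$. All randomized statements hold with high probability. For $\Lambda\le N$ this follows from a union bound over the $\Lambda^{O(1)}$ uses of Lemmas 1.1 and 1.2. For $\Lambda>N$, dense elimination and $\widetilde W=W$ can replace those lemmas.

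We first balance $K$. Apply Lemma 1.1(b) to $K^T$, multiply the result by $2N$, and round. This gives an integer vector $u$ with $N\mathbf 1\le K^Tu\le3N\mathbf 1$, and hence $N\le u_i\le3N^2/\eta$. Put $w_i=\sqrt{u_i}$. Replace $K$ by $\operatorname{diag}(w)K\operatorname{diag}(w)^{-1}$, and $\eta$ by $\eta/(3N)$. Then

$$I-K\in\mathcal N_\eta,\qquad\text{where }\mathcal N_\delta=\{Q\ge0:\ Qw\le(1-\delta)w,\ Q^Tw\le(1-\delta)w\}.\tag{2.1}$$

The similarity changes errors by a factor $e^{O(\Lambda)}$. By the Schur test, matrices in $\mathcal N_\delta$ have norm at most $1-\delta$. Hence

$$K+K^T\succeq2\eta I,\qquad\|Kz\|^2\le2z^TKz,\qquad\|K^Tz\|^2\le2z^TKz.\tag{2.2}$$

Put $p=\lceil\Lambda^3\rceil$. We write $M\approx M'$ if $\|M-M'\|\le2^{-p}e^{O(\Lambda^2)}$, and statements about cost allow such an approximation. Each stage of our constructions consists of the following operations on matrices of norm $e^{O(\Lambda)}$:

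- sums, products of boundedly many factors, and products of $e^{O(\Lambda)}$ contractions;
- inverses that have norm $e^{O(\Lambda)}$;
- series $\sum\Xi^j$ with $\|\Xi^j\|\le e^{O(\Lambda)}2^{-j}$, cut after $p$ terms.

A stage multiplies small errors by $e^{O(\Lambda)}$ and adds $2^{-p}e^{O(\Lambda)}$. Stages are nested to depth $O(\Lambda)$. So the total error has the stated form, and it is below $\varepsilon$.

Let $\ell$ be the least integer with $2^{1-\ell}\le\eta/6$. Define

$$\alpha_j=2^{1-j}\ \ (1\le j\le\ell),\quad\alpha_{j+\ell}=\alpha_j,\qquad c_\alpha(z)=\frac{\alpha-z}{\alpha+z},\qquad r_j=c_{\alpha_1}\cdots c_{\alpha_j}.$$

Call a matrix $U$ of order at most $N$ *admissible* if $U=V^TKV$ for a real matrix $V$, $U+U^T\succeq2\eta I$, and $\|U\|\le2$. In particular, $K$ is admissible.

**Lemma 2.1.** *For every integer $q\ge1$ there is a set $\mathcal Z$ of at most $cN\log N/q$ indices, with $c$ an absolute constant, such that all real $x,y$ vanishing on $\mathcal Z$ satisfy*

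$$|x^TKy|\le q\,(x^TKx)^{1/2}(y^TKy)^{1/2}.$$

*Proof.* The matrix $(w_ik_{ij}w_j)$ has nonnegative row and column sums. Border it with an index $0$ so that all these sums vanish. The result is the Laplacian of a circulation. It is therefore a positive combination of the Laplacians of at most $(N+1)^2$ simple directed cycles.

These cycles contain at most $(N+1)^3$ arcs of $q$ consecutive distinct vertices. In any family of such arcs, some vertex meets a fraction $q/(N+1)$ of them. A greedy choice gives a set $\mathcal Z$ of the stated size that meets all the arcs. It is empty if $q>N+1$.

Put $\xi_i=x_i/w_i$, $\zeta_i=y_i/w_i$ and $\xi_0=\zeta_0=0$. Cut the cycles at $\mathcal Z$. Each piece $i_1,\dots,i_{h+1}$ has $h\le q$ edges, and each of $\xi,\zeta$ takes equal values at its two ends. Let $d\xi,d\zeta$ be the vectors of differences along the piece. Up to its weight, the piece contributes $\frac12\|d\xi\|^2$ to $x^TKx$ and $\frac12\|d\zeta\|^2$ to $y^TKy$. Its contribution to $x^TKy$ has modulus

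$$\Big|\sum_{a=1}^h(\xi_{i_a}-\xi_{i_1})(\zeta_{i_a}-\zeta_{i_{a+1}})\Big|\le\tfrac12\|d\xi\|_1\|d\zeta\|_1\le\tfrac q2\|d\xi\|\,\|d\zeta\|.$$

Sum over the pieces and apply the Cauchy–Schwarz inequality. □

The next lemma says that one cycle of shifts leaves few directions almost undamped.

**Lemma 2.2.** *There is an integer $\mu=O(N\Lambda^3)$ such that, for every admissible $U$, the singular values of $T=r_\ell(U)$ satisfy $\sigma_i(T)^2\le1-i/\mu$. Consequently, for $k\ge1$,*

$$\|T^k\|^2\le e^{-k/\mu},\qquad\|T^k\|_F^2\le\mu/k.\tag{2.3}$$

*Moreover, $\|c_\alpha(U)\|<1$ for $\alpha>0$, and $\|c_1(U)\|^2\le1-4\eta/9$.*

*Proof.* Put $x_j=r_j(U)x$, $y_j=(x_{j-1}+x_j)/2$ and $e_j=(y_j^TUy_j/\alpha_j)^{1/2}$. Then

$$x_{j-1}=y_j+Uy_j/\alpha_j,\qquad x_j=y_j-Uy_j/\alpha_j,\qquad\|x_{j-1}\|^2-\|x_j\|^2=4e_j^2.$$

These identities hold for any positive shifts. They give $\|y_1\|\ge\|x\|/3$ and $\|y_\ell\|\le\alpha_\ell\|x\|/\eta\le\|x\|/6$, as well as the last assertion.

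Suppose that $Vy_1,\dots,Vy_\ell$ vanish on the set $\mathcal Z$ of Lemma 2.1. This imposes at most $\ell|\mathcal Z|$ linear conditions on $x$. For $j<\ell$,

$$\|y_j-y_{j+1}\|^2=(y_j-y_{j+1})^TU\Big(\frac{y_j}{\alpha_j}+\frac{y_{j+1}}{\alpha_{j+1}}\Big)\le\sqrt2\,q\,(e_j+e_{j+1})^2.$$

Therefore

$$\frac{\|x\|^2}{36}\le\|y_1-y_\ell\|^2\le4\sqrt2\,q\ell\sum_{j=1}^\ell e_j^2=\sqrt2\,q\ell\,(\|x\|^2-\|Tx\|^2).$$

Take $q=\lfloor c\ell N\log N/i\rfloor+1$, so that $\ell|\mathcal Z|<i$. The minimax principle gives $\sigma_i(T)^2\le1-1/(51q\ell)\le1-i/\mu$ with $\mu=O(\ell^2N\log N)$. Finally, Horn's inequality [15, §3.3] gives $\|T^k\|_F^2\le\sum_i\sigma_i(T)^{2k}\le\sum_{i\ge1}e^{-ik/\mu}\le\mu/k$. □

We also need a standard sketching estimate (compare [9]).

**Lemma 2.3.** *Let $r\ge1$. There is a random matrix $\Pi$ with $N$ columns, $O(r\Lambda^2)$ rows, cost $O(N\Lambda+r\Lambda^2)$ and $\|\Pi\|^2\le2N$ that has the following property. If fixed matrices $M_1,M_2$ of dimensions $e^{O(\Lambda)}$ satisfy $\|M_i\|\le2$ and $\|M_i\|_F^2\le r$, then*

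$$\|M_1(I-\Pi^T\Pi)M_2\|\le1/40,$$

*except with probability $e^{-c'\Lambda}$. The constant $c'$ can be prescribed.*

*Proof.* Pad $N$ to a power of two $d<2N$. Let $u_i^T$ be the rows of the orthogonal Walsh–Hadamard matrix with random column signs. By Hoeffding's inequality for vectors, all $\|M_1u_i\|^2$ and $\|M_2^Tu_i\|^2$ are $O(r\Lambda/d)$ with the required probability.

Let $\Pi$ consist of $h$ independent uniformly chosen rows, scaled by $\sqrt{d/h}$. The samples $dM_1u_iu_i^TM_2$ have mean $M_1M_2$. Their norms and both matrix variances are $O(r\Lambda)$. The matrix Bernstein inequality [22] shows that $h=O(r\Lambda^2)$ suffices. □

Let $\mathcal S$ be the class of functions that are analytic and bounded by 1 in $\operatorname{Re}z>0$, and real for $z>0$.

**Lemma 2.4.** *For $f\in\mathcal S$ one can compute, in $N^2\Lambda^{O(1)}$ operations, real numbers $a_j$ of size $e^{O(\Lambda)}$ such that every admissible $U$ satisfies*

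$$f(U)\approx(I+U)\sum_{j=0}^{j_*}a_jr_j(U),\qquad j_*=2p\mu\ell.\tag{2.4}$$

*Proof.* We use the Takenaka–Malmquist expansion [23]. The function $g_0=f/(1+z)$ has norm at most 1 in the Hardy space $H^2$ of the half-plane, whose unit reproducing kernel at $\alpha$ is $\sqrt{2\alpha}/(\alpha+z)$. Define

$$\beta_j=\sqrt{2\alpha_j}\,g_{j-1}(\alpha_j),\qquad g_{j-1}=\beta_j\frac{\sqrt{2\alpha_j}}{\alpha_j+z}+c_{\alpha_j}g_j.$$

This decomposition is orthogonal, so $|\beta_j|\le1$ and $\|g_j\|_{H^2}\le1$. Since $r_j\to0$ locally uniformly,

$$g_0=\sum_{j\ge1}\beta_j\,(r_{j-1}+r_j)/\sqrt{2\alpha_j}.$$

By (2.3), the terms with $j>j_*$ are negligible at $U$.

To find the $\beta_j$, run the recursion on the first $j_*$ Taylor coefficients in the variables $4(z-\alpha_i)/\alpha_\ell$, $1\le i\le\ell$. A step takes $O(\ell j_*)$ operations and magnifies errors by $e^{O(\Lambda)}$. A discrete Fourier transform with $h$ nodes on the unit circle of each variable gives the initial coefficients with error $O(4^{-h})$. So $h=O(\Lambda j_*)$ suffices. □

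**Theorem 2.1.** *Let $K$ satisfy (1.3) and $K\mathbf 1\ge\eta\mathbf 1>0$. Let $f\in\mathcal S$ and $0<\varepsilon<1/2$. With high probability, all entries of $f(K)$ can be computed with error at most $\varepsilon$ in $Ns\log^{O(1)}(N/(\eta\varepsilon))$ operations.*

*Proof.* Balance $K$. By Lemma 1.1(a), each $c_{\alpha_j}(K)$ has cost $s\Lambda^{O(1)}$. Put $E_l=r_\ell(K)^{2^l}$ for $2^l=O(\mu)$. Lemmas 2.2 and 2.3 give a sketch $\Pi_l$ with $2^{-l}N\Lambda^{O(1)}$ rows such that $\Delta_l=E_l(I-\Pi_l^T\Pi_l)E_l$ has norm at most $1/2$. Thus

$$F_l:=E_l^{2p}=\Delta_l^p+\sum_{j=0}^{p-1}(\Delta_l^jE_l\Pi_l^T)(\Pi_lE_l^{2(p-j)-1})\approx L_lR_l.$$

The factors $L_l,R_l$ have inner dimension $2^{-l}N\Lambda^{O(1)}$ and cost $2^ls\Lambda^{O(1)}$.

Because $r_{j+\ell}=r_jr_\ell$, the sum in (2.4) can be nested as

$$\Omega_0+F_0\big(\Omega_1+F_1(\Omega_2+\cdots)F_1\big)F_0.$$

Here $\Omega_l$ is a combination of the $r_j(K)$ with $j<4p\ell2^l$, so it has cost $2^ls\Lambda^{O(1)}$. The nesting ends at a level with $2^l=O(\mu)$. Start there with $W_l=0$, put $L_{-1}=R_{-1}=I$, and form the explicit matrices

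$$W_{l-1}=R_{l-1}\Omega_lL_{l-1}+(R_{l-1}L_l)\,W_l\,(R_lL_{l-1}).$$

The last product is formed first by columns and then by rows. Each level takes $2^{-l}N\Lambda^{O(1)}$ applications of maps of cost $2^ls\Lambda^{O(1)}$. Finally, $f(K)\approx(I+K)W_{-1}$. □

**Corollary 2.1.** *Let $K$ satisfy (1.3), $t\ge0$ and $0<\varepsilon<1/2$. With high probability, all entries of $e^{-tK}$ can be computed with error at most $\varepsilon$ in $Ns\log^{O(1)}(N(2+t)/\varepsilon)$ operations.*

*Proof.* Put $\eta=1/(1+t)$. Apply Theorem 2.1 to $(K+\eta I)/2$ and $f(z)=e^{-2tz}$, and multiply the result by $e^{t\eta}<3$. □

## 3 Fast ALI method

For the Riccati equation, the matrix whose powers matter is $D-CS$, which is dense and unknown. We avoid applying it by freezing a sparse approximation of $S$ and using it as the origin of new coordinates. The terms in the following outline are defined below.

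> **The fast ALI method**
>
> - Replace $K$ by $(1-\eta)K+\eta I$ with $\eta=\varepsilon/(100k^2)$, and balance it.
> - Compute a sparse approximation $Z$ of $S$ by sparsified doubling, and change coordinates by $Z$.
> - In the new coordinates, compress runs of $b,b^2,\dots$ cycles of the shifts $\alpha_1,\dots,\alpha_\ell$ into schemes.
> - From these, build schemes for $S$, the dual solution $\Psi$, $c_\alpha(D-CS)^k$ and $c_\alpha(A-B\Psi)^k$.
> - Combine them by (3.10), and evaluate the resulting scheme to obtain $X_k$.

Put $J=\operatorname{diag}(I_n,-I_m)$ and $H=JK$. A *layer* is an $N\times N$ matrix $Q$, regarded as a relation between two states $z_0=(x_0;y_0)$ and $z_1=(x_1;y_1)$:

$$\begin{pmatrix}x_1\\y_0\end{pmatrix}=Q\begin{pmatrix}x_0\\y_1\end{pmatrix},\qquad Q=\begin{pmatrix}E&Y\\X&F\end{pmatrix}.$$

We write $E(Q),Y(Q),X(Q),F(Q)$ for its blocks. A chain of $h$ layers links states $z_0,\dots,z_h$ at *sites* $0,\dots,h$. With $\xi$ the vector of all states, its equations read

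$$\xi=\mathbf B\xi+\mathbf I(x_0;y_h).$$

Here $\mathbf B$ contains the layers and has zero rows at $x_0,y_h$, and $\mathbf I$ inserts the input in those positions. Let $\mathbf O$ extract $(x_h;y_0)$. If $I-\mathbf B$ is nonsingular, the chain is equivalent to the single layer $\mathbf O(I-\mathbf B)^{-1}\mathbf I$, the *star product* of its layers.

For a layer, the squared norm of the output minus that of the input equals $z_1^*Jz_1-z_0^*Jz_0$. Summing along a chain shows that star products preserve the open unit ball of complex matrices. They are holomorphic there.

The *Cayley layer* $Q_\alpha=c_\alpha(K)$ expresses the relation

$$\alpha J(z_1-z_0)+K(z_0+z_1)=0,\quad\text{that is,}\quad(\alpha I+H)z_1=(\alpha I-H)z_0.\tag{3.1}$$

**Lemma 3.1.** *Assume (1.3) and $\alpha\ge1$. Then $Q_\alpha^{\star k}$ exists, the ALI method is well defined, and $X_k=X(Q_\alpha^{\star k})$. If $\|Q-Q_\alpha\|_\infty\le\delta\le1/(18k^2)$, then $Q^{\star k}$ exists and*

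$$\|Q^{\star k}-Q_\alpha^{\star k}\|_\infty\le18k^2\delta.$$

*Proof.* The matrix $P=I-K/\alpha$ is substochastic, and $Q_\alpha=\sum_{j\ge1}2^{-j}P^j$. So $\mathbf B$ describes the following walk, observed at its moves. A phase evolves according to $P$. After each transition, with probability $1/2$, the layer index moves by $-1$ if the phase is at most $n$, and by $+1$ otherwise. The walk stops when the index leaves $\{1,\dots,k\}$.

Given the phases, the displacement after $4k^2$ transitions is a shifted binomial variable with atoms at most $1/(2k)$. The walk therefore stops in each such period with probability at least $1/2$. Hence $\|(I-\mathbf B)^{-1}\|_\infty\le9k^2$. The matrix $(I-\mathbf B)^{-1}\mathbf I$ of absorption probabilities is substochastic. The perturbation bound now follows from the resolvent identity.

Suppose that $X_k=X(Q_\alpha^{\star k})$, which is trivial for $k=0$. Then $X_k$ is substochastic, so $\alpha I+D-CX_k$ is strictly diagonally dominant. The first equation of (1.4) says that $\alpha I+H$ maps the graph $\{(x;X_kx)\}$ onto the graph of $X_{k+1/2}$. By (3.1), the initial states of chains of $k+1$ layers with $y_{k+1}=0$ are exactly the solutions of

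$$(\alpha I+A-X_{k+1/2}C)y_0=(X_{k+1/2}(\alpha I-D)+B)x_0.$$

These states form the graph of $X(Q_\alpha^{\star(k+1)})$. So the matrix on the left is nonsingular, and the graph is that of $X_{k+1}$. □

Until the proof of Theorem 3.2 we work under (2.1), with the conventions of Section 2. Let $b$ be a power of two with $\log b=\Theta(\sqrt{\Lambda\log\Lambda})$, and put $\gamma=b^{-2}$. Then $b$ exceeds any fixed power of $\Lambda$ that occurs below, and

$$\Lambda^{O(\Lambda/\log b)}=b^{O(1)}.\tag{3.2}$$

Let $\rho$ be the Carathéodory distance on an open unit ball of complex matrices. It is the supremum, over holomorphic maps into the unit disc, of the Poincaré distance $\operatorname{artanh}|(a-a')/(1-\bar aa')|$ between the two images. By definition it satisfies the triangle inequality, and holomorphic maps between balls do not increase it. We use three further facts.

1. $\|Q-\widetilde Q\|\le\rho(Q,\widetilde Q)$.
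2. If $Q+\zeta(\widetilde Q-Q)$ lies in the ball for $|\zeta|<1/\theta$, where $\theta\le1/2$, then $\rho(Q,\widetilde Q)\le2\theta$.
3. If $\rho(Q,\widetilde Q)\le1/8$ and $\|Q\|\le1-\delta$, then $\|Q+\zeta(\widetilde Q-Q)\|\le1-3\delta/7$ for $|\zeta|\le2$.

Fact 2 is the Schwarz–Pick lemma. For the other two, take $a=x^*Qy$ and $a'=x^*\widetilde Qy$ with unit vectors $x,y$. In Fact 3 we get $|a-a'|\le\frac18(1-|a|^2+|a-a'|)$, and so $|a-a'|\le\frac27(1-|a|)$.

**Lemma 3.2.** *Let $1\le\alpha,k\le e^{O(\Lambda)}$ and $\delta=\eta/\alpha$. Then $Q_\alpha^{\star k}\in\mathcal N_\delta$. In $Nsb^{O(1)}$ operations one can compute $\widetilde Q\in\mathcal N_\delta$ with $Nb^{O(1)}$ nonzero entries and $\rho(\widetilde Q,Q_\alpha^{\star k})\le\gamma/2$.*

*Proof.* We have $Q_\alpha\ge0$ and $Q_\alpha w\le(\alpha-\eta)(\alpha I+K)^{-1}w\le(1-\delta)w$. For a chain of layers in $\mathcal N_\delta$, put $\mathbf w=(w;\dots;w)$. From $\mathbf B\mathbf w+\mathbf Iw\le\mathbf w$ we get $(I-\mathbf B)^{-1}\mathbf Iw\le\mathbf w$. So the star product maps $w$ to at most $\mathbf O\mathbf B\mathbf w\le(1-\delta)w$. The same arguments apply to the transposes. Hence $\mathcal N_\delta$ contains $Q_\alpha$ and is closed under $\star$.

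Next we sparsify a matrix $Q\in\mathcal N_\delta$ whose entries are known to working accuracy. Let $\theta=\gamma/\Lambda^2$, and let $\tau=e^{O(\Lambda)}$ be a large integer. Choose integers $m_{ij}\ge0$ that are at most $\tau w_iq_{ij}w_j/(1-\delta)$ and within 2 of it. Since the $w_i^2$ are integers, there are nonnegative integer diagonal matrices $D_1,D_2$ such that

$$\begin{pmatrix}M&D_1\\D_2&M^T\end{pmatrix}$$

has row and column sums $\tau w_i^2$ in each half. Let $W,\widetilde W$ be given by Lemma 1.2. Both, and their transposes, fix $(w;w)$. Hence $\widetilde Q=(1-\delta)\widetilde W_{11}$ lies in $\mathcal N_\delta$.

For unit vectors $x,y$ put $a=\min(\|W^Tx\|,\|Wy\|)$. If $|\zeta|\le1/(2\theta)$, then

$$|x^*(W+\zeta(\widetilde W-W))y|\le a+(1-a^2)/2\le1.$$

Fact 2 gives $\rho((1-\delta)W_{11},\widetilde Q)\le4\theta$. For large $\tau$ it also gives $\rho(Q,(1-\delta)W_{11})\le\theta$.

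Now compute $Q_\alpha$ by $N$ solves, sparsify it, and use binary powering. Each star product of two sparse layers is computed by $N$ solves with $I-\mathbf B$, using Lemma 1.1(a), and is then sparsified. The holomorphic map $Q\mapsto Q\star Q$ does not increase $\rho$. Each sparsification, and each multiplication by the sparsified $Q_\alpha$, adds at most $5\theta$. The total is $O(\Lambda\theta)\le\gamma/2$. □

We now change coordinates. For a real $m\times n$ matrix $Z$ with $\|Z\|<1$, put

$$\widehat Z=\begin{pmatrix}0&Z^T\\Z&0\end{pmatrix},\qquad G_Z=(I-\widehat Z^2)^{1/2}=\operatorname{diag}(G_1,G_2),\qquad V_Z=G_Z^{-1}(I+\widehat Z).$$

Then $V_Z$ is symmetric, $V_ZJV_Z=J$ and $V_Z^{-1}=V_{-Z}$. Its first $n$ columns span the graph of $Z$. The substitution $z_i=V_Zz_i'$ turns the input $a$ and output $Qa$ of a layer into $G_Z^{-1}(a-\widehat ZQa)$ and $G_Z^{-1}(Qa-\widehat Za)$. So the layer becomes

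$$\Phi_Z(Q)=-\widehat Z+G_ZQ(I-\widehat ZQ)^{-1}G_Z.\tag{3.3}$$

Since $z^*Jz$ is unchanged, $\Phi_Z$ maps the unit ball to itself. It respects star products and has inverse $\Phi_{-Z}$. By (3.1), $\Phi_Z(Q_\alpha)=c_\alpha(V_ZKV_Z)$.

**Lemma 3.3.** *Let $V$ be real with $V^TJV=J$, and let its first $n$ columns span the graph of $S$. Then*

$$V^TKV=\begin{pmatrix}D''&-C''\\0&A''\end{pmatrix}$$

*with $D''$ and $A''$ admissible. There is a matrix $\Theta$ with $\|\Theta\|\le1$ such that every star product of layers $c_{\beta_i}(V^TKV)$, $\beta_i>0$, equals*

$$\begin{pmatrix}g(D'')&\Theta-g(D'')\Theta g(A'')\\0&g(A'')\end{pmatrix},\qquad g=\prod_ic_{\beta_i}.\tag{3.4}$$

*Proof.* The graph of $S$ is invariant under $H$, and $JV^TKV=V^{-1}HV$. This gives the triangular form.

Write $V=(V_1\ V_2)$. From $V^TJV=J$ we get $V_i^TV_i\succeq I$, so the symmetric parts of $D''$ and $A''$ are at least $\eta I$. Also $KV_1=JV_1D''$ and $K^TV_2=-JV_2A''^T$. By (2.2),

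$$\|D''x\|^2\le\|KV_1x\|^2\le2x^TD''x.$$

Thus $\|D''\|\le2$, and likewise $\|A''\|\le2$.

Let $\Theta$ solve $D''\Theta+\Theta A''=C''$. For one layer, the upper right block is $2\beta(\beta I+D'')^{-1}C''(\beta I+A'')^{-1}$, which agrees with (3.4). The star product of two triangular layers has blocks $E_2E_1$, $Y_2+E_2Y_1F_2$ and $F_1F_2$, so (3.4) follows by induction. Finally, $\Theta$ is a limit of blocks of contractions. □

Let $\Psi$ be the minimal nonnegative solution of the dual equation $\Psi B\Psi-\Psi A-D\Psi+C=0$. Put

$$P_j=Q_1^{\star2^j},\qquad P=\begin{pmatrix}0&\Psi\\S&0\end{pmatrix}.$$

By Theorem 1.1 and Lemma 3.1, applied before balancing to the equation and its dual, $X(P_j)\to S$ and $Y(P_j)\to\Psi$. In particular, $\|S\|\le1-\eta$.

Apply Lemma 3.3 with $V=V_S$. By Lemma 2.2, $\Phi_S(P_j)$ converges with error $O((1-4\eta/9)^{2^{j-1}})$ to a layer whose only nonzero block is $Y$. The map $\Phi_{-S}$ has Lipschitz constant $\eta^{-2}$ on the closed ball, and it sends this limit to a matrix with zero diagonal blocks. Hence $P_j\to P\in\mathcal N_\eta$ at the same rate, up to the factor $\eta^{-2}$. We can therefore fix $j_0=O(\Lambda)$ with

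$$\rho(P_{j_0},P)\le\gamma/2,\qquad(1-4\eta/9)^{2^{j_0-1}}\le\gamma,\qquad e^{-\alpha_\ell2^{j_0}}\le\gamma.$$

Compute sparse approximations $\widetilde P_0,\dots,\widetilde P_{j_0}$ by Lemma 3.2, and freeze

$$Z=X(\widetilde P_{j_0}).$$

The matrix $V_Z^{-1}$ maps the graph of $S$ to the graph of $S'=-Z+G_2S(I-Z^TS)^{-1}G_1$. By (3.3), this formula is a holomorphic self-map of the ball, and it sends $Z$ to $0$. Hence

$$\|S'\|\le\rho(S,Z)\le\gamma,\qquad S=Z+G_2S'(I+Z^TS')^{-1}G_1.\tag{3.5}$$

For a star product $Q$ of Cayley layers, write $Q'=\Phi_Z(Q)$ and $Q''=\Phi_{S'}(Q')$. The algorithm uses $Q'$, and the analysis uses $Q''$. From now on $D'',A'',\Theta$ refer to $V=V_ZV_{S'}$, so that $Q''$ has the form (3.4). We have

$$Q'-\widehat{S'}=G_{S'}Q''(I+\widehat{S'}Q'')^{-1}G_{S'}=G_{S'}(I+Q''\widehat{S'})^{-1}Q''G_{S'}.$$

Use $\|S'\|\le\gamma$, and inspect the second block row and the first block column. This gives

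$$\begin{gathered}\|Q'-Q''\|\le4\gamma,\qquad\|X(Q')-S'\|\le2\|g(A'')\|,\\\|E(Q')\|_F\le2\|g(D'')\|_F,\qquad\|F(Q')\|_F\le2\|g(A'')\|_F.\end{gathered}\tag{3.6}$$

In particular, $\|X(Q')\|\le4\gamma$ for chains of every length and all positive shifts.

**Lemma 3.4.** *The matrices $G_Z^{\pm1}$ and $Q'_{\alpha_1},\dots,Q'_{\alpha_\ell}$ have cost $sb^{O(1)}$.*

*Proof.* With $\tau=\sqrt{1+t^2}$,

$$G_Z^{-1}=\frac2\pi\int_0^\infty(\tau I-\widehat Z)^{-1}J(\tau I-\widehat Z)^{-1}J\,dt.$$

The trapezoidal rule in $\log t$ converges exponentially [21] and needs $\Lambda^{O(1)}$ nodes. Lemma 1.1(a) applies because $\widehat Z\in\mathcal N_\eta$. This treats $G_Z^{-1}$, and also $G_Z=(I-\widehat Z^2)G_Z^{-1}$.

The matrices $I-\widehat Z\widetilde P_j$ and $I-\widehat ZQ_1$ are Schur complements of

$$\begin{pmatrix}I&-\widehat Z\\-\widetilde P_j&I\end{pmatrix},\qquad\begin{pmatrix}I&-\widehat Z\\K-I&I+K\end{pmatrix}.$$

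Both satisfy Lemma 1.1(a) with the vector $(w;w)$. So $\Phi_Z(\widetilde P_j)$ and $Q_1'$ have cost $sb^{O(1)}$.

Next we obtain a rough approximation of $Q'_\alpha$ for $\alpha_\ell\le\alpha\le1$. By Fact 1 and (3.6), the diagonal blocks of $\Phi_Z(\widetilde P_j)$ are within $5\gamma$ of $c_1(D'')^{2^j}$ and $c_1(A'')^{2^j}$. The $Y$ block for $j=j_0$ is within $6\gamma$ of $\Theta$. With $t=(1-\alpha)/(1+\alpha)$,

$$c_\alpha=\frac{c_1-t}{1-tc_1}=-t+(1+t)\,c_1\prod_{j\ge0}\frac{1+t^{2^j}c_1^{2^j}}{1+t^{2^j}}.$$

At $D''$ and $A''$ each factor is a contraction, and the product over $j>j_0$ is $I+O(\gamma)$. Substitute the approximations here and in (3.4). This gives a map of cost $sb^{O(1)}$ within $O(\Lambda\gamma)$ of $Q'_\alpha$.

Finally we refine it. Put $M_\alpha=(I+Q'_\alpha)/2=\alpha(\alpha I+V_ZKV_Z)^{-1}$. For $2\le\theta\le b$,

$$\big(I-(1-1/\theta)M_\alpha\big)^{-1}=I+(\theta-1)M_{\alpha/\theta}.$$

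The matrix being inverted has norm at most 2. The rough approximation gives the right side within $O(b\Lambda\gamma)\le1/4$. Used as a preconditioner in $p$ Richardson steps, it yields $M_{\alpha/\theta}$ from $O(p)$ applications of itself and of $M_\alpha$. Each $\alpha_j$ is reached from 1 in $O(\Lambda/\log b)$ such stages. Now use (3.2). □

Let $l_*$ be the least integer with $b^{l_*}\ge2p\mu$. For $0\le l\le l_*$, put

$$\mathcal Q_l=(Q'_{\alpha_1}\star\cdots\star Q'_{\alpha_\ell})^{\star b^l}.$$

**Lemma 3.5.** *For the chain of Cayley layers that makes up $\mathcal Q_l$, or $\mathcal Q_l\star\mathcal Q_l$, the map from the input to all states has cost $b^l\,sb^{O(1)}$.*

*Proof.* Consider a chain of $h\le b$ layers of the form $Q'$. Write $\mathbf B=\mathbf B_1+\mathbf X$, where $\mathbf X$ contains the $X$ blocks. Then $\|\mathbf X\|\le4\gamma$, $\|\mathbf B_1\|\le1+4\gamma$ and $\mathbf B_1^{2h}=0$. So $\|(I-\mathbf B_1)^{-1}\|\le3b$.

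The inverse $(I-\mathbf B_1)^{-1}$ is applied by a backward sweep for the $y_i$ and a forward sweep for the $x_i$. Since $\|\mathbf X(I-\mathbf B_1)^{-1}\|\le1/2$, $p$ such pairs of sweeps give all $h+1$ states. This takes $O(ph)$ applications of the layers.

Apply this to one cycle, and then repeatedly to $\mathcal Q_{l+1}=\mathcal Q_l^{\star b}$. The cost of $\mathcal Q_l$ is $b^lO(p)^lsb^{O(1)}$, and $O(p)^l=b^{O(1)}$ by (3.2). Filling in the interior states recursively adds a factor $O(l+1)$. □

The cost grows with $b^l$, but by (2.3) the number of relevant directions falls in the same proportion. The following notion records this balance.

A *scheme* of length $\nu$ and *load* $\lambda$ is a program with input $v_1$, output $v_\nu$ and instructions

$$v_i=M_i\sum_{j<i}W_{ij}v_j\qquad(2\le i\le\nu).$$

Each $W_{ij}$ has at most one nonzero entry in every row and column. Each $M_i$, including $M_1=I$, is square of some order $n_i$ and has cost at most $\lambda/n_i$. In particular $n_i^2\le\lambda$. Rectangular maps are padded with zeros.

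Call a matrix *tractable* if it is $\approx$ the matrix of a scheme of length $b^{O(1)}$ and load $Nsb^{O(1)}$. Transposes, blocks, and sums and products of $b^{O(1)}$ schemes are again schemes with such bounds. A map of order $N$ and cost $sb^{O(1)}$ is tractable.

**Lemma 3.6.** *(a) All entries of the matrix of a scheme can be computed in $O(\nu^4\lambda)$ operations.*

*(b) Let $L$ have $r$ columns and $R$ have $r$ rows, and let both have schemes of length $\nu$ and load $\lambda$. If $M$ has cost at most $\lambda/r$, then $RML$ has a scheme of length $O(\nu)$ and load $O(\nu^3\lambda)$.*

*Proof.* (a) Put $\mathcal M=\operatorname{diag}(M_i)$, $\mathcal W=(W_{ij})$ and $\mathcal G=\sum_{j\ge0}\mathcal M(\mathcal W\mathcal M)^j$. The sum is finite, and the required matrix is the block $\mathcal G_{\nu1}$.

Rank the instructions by decreasing order, $n_{(1)}\ge\dots\ge n_{(\nu)}$. Define $\mathcal G_t$ like $\mathcal G$, but with all $M_i$ of rank greater than $t$ set to zero. Let $\mathcal P_t$ project onto the coordinates of those omitted instructions. Splitting each term of $\mathcal G$ at its first and last omitted instruction gives

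$$\mathcal G=\mathcal G_t+(I+\mathcal G_t\mathcal W)\,\mathcal P_t\mathcal G\mathcal P_t\,(I+\mathcal W\mathcal G_t).$$

Both $\mathcal G_t$ and $\mathcal W$ have cost $O(\nu^2\lambda/n_{(t)})$. The projection $\mathcal P_{t-1}$ has rank at most $\nu n_{(t)}$. Working by columns and then by rows, we obtain $\mathcal P_{t-1}\mathcal G\mathcal P_{t-1}$ from $\mathcal P_t\mathcal G\mathcal P_t$ in $O(\nu^3\lambda)$ operations. Start from $\mathcal P_\nu=0$ and end at $\mathcal P_0=I$.

(b) Write $L=L_1L_2$. Here $L_2$ runs the scheme and lists those $v_i$ with $n_i\le r$, which include the input. The factor $L_1$ recovers the output from this list by running only the other instructions. Thus $L_2$ has a scheme of length $\nu+1$ and load $\nu^2\lambda$, while $L_1$ has at most $\nu r$ columns and cost $O(\nu^2\lambda/r)$.

By transposition, $R=R_2R_1$ in the same way. Now take $R_1ML_1$ as a single instruction. It has order $O(\nu r)$ and cost $O(\nu^2\lambda/r)$. □

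**Lemma 3.7.** *The matrices $\mathcal Q_l$, $0\le l\le l_*$, are tractable. For $l\ge1$, $E(\mathcal Q_l)$ is $\approx$ a product of two tractable matrices with inner dimension $b^{-l}Nb^{O(1)}$. All bounds are uniform in $l$.*

*Proof.* Lemma 3.5 treats $l=0$. For $l<l_*$, let $\mathbf B$ be the matrix of a chain of $b$ copies of $\mathcal Q_l$. Write $\mathbf B=\mathbf T+\mathbf R$, where $\mathbf T$ contains the blocks $E,F$ and $\mathbf R$ contains $X,Y$. Then $\mathbf R$ acts within sites, $\|\mathbf R\|\le1$ and $\|\mathbf R^2\|\le4\gamma$. Put

$$\mathbf C=\mathbf B^2-\mathbf R^2=\mathbf B\mathbf T+\mathbf T\mathbf R=\mathbf T\mathbf B+\mathbf R\mathbf T.$$

By (2.3) and (3.6), the block row and the block column of $\mathbf C$ at any site have squared Frobenius norm at most $32\mu/b^l$. Let $\boldsymbol\Pi$ apply the sketch of Lemma 2.3 at every site. It has $b^{-l}Nb^{O(1)}$ rows in all.

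The matrix $\mathbf C(I-\boldsymbol\Pi^T\boldsymbol\Pi)\mathbf C$ is a sum over sites $i$ of terms of norm at most $1/40$. The $i$th term involves only sites within distance 2 of $i$. Grouping the sites modulo 5 bounds the sum by $1/8$. Also $\|\mathbf B^4-\mathbf C^2\|\le12\gamma$. Hence

$$\boldsymbol\Delta=\mathbf B^4-\mathbf C\boldsymbol\Pi^T\boldsymbol\Pi\mathbf C$$

has norm at most $1/4$, and it couples only sites at distance at most 4. Put

$$\mathbf G=(I-\boldsymbol\Delta)^{-1},\qquad\mathbf M=I+\boldsymbol\Pi\mathbf C(I-\mathbf B^4)^{-1}\mathbf C\boldsymbol\Pi^T.$$

Two uses of the resolvent identity give

$$\mathcal Q_{l+1}=\mathbf O(I+\mathbf B+\mathbf B^2+\mathbf B^3)\big[\mathbf G+\mathbf G\mathbf C\boldsymbol\Pi^T\,\mathbf M\,\boldsymbol\Pi\mathbf C\mathbf G\big]\mathbf I.\tag{3.7}$$

We make $\mathbf M$ a single instruction. By (3.6), $\mathbf B$ is within $4\gamma$ of the chain matrix of triangular layers, a contraction whose $2b$th power is zero. So $\|\mathbf B^{2b}\|\le8b\gamma\le1/2$, and $O(bp)$ terms of a Neumann series give $(I-\mathbf B^4)^{-1}$. By Lemma 3.5, $\mathbf M$ has cost $b^lsb^{O(1)}$. Its order is $b^{-l}Nb^{O(1)}$, so it respects the load $Nsb^{O(1)}$. This bound does not involve the scheme for $\mathcal Q_l$.

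In the rest of (3.7), cut the series for $\mathbf G$ after $p$ terms. Since $\mathbf I$ and $\mathbf O$ touch only the end sites, the computations outside $\mathbf M$ involve only sites within $O(p)$ of the ends. They take $O(p^2)$ uses of the scheme for $\mathcal Q_l$ and of single-site sketches. So the length grows by a factor $O(p^2)$ per level, and it stays $b^{O(1)}$ by (3.2).

Finally, $b$ is much larger than $p$. The truncated first term in the bracket of (3.7) therefore does not connect site $0$ to site $b$. Thus $E(\mathcal Q_{l+1})$ comes from the second term, which factors through $\mathbf M$. □

**Theorem 3.1.** *Let $K$ satisfy (1.3) and $K\mathbf 1\ge\eta\mathbf 1>0$. Let $f\in\mathcal S$, $0<\varepsilon<1/2$ and $\Lambda\ge\log(N/(\eta\varepsilon))$. With high probability, $S$ and $f(D-CS)$ are tractable, and all their entries can be computed with error at most $\varepsilon$ in $Ns\exp(O(\sqrt{\Lambda\log\Lambda}))$ operations.*

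*Proof.* Balance $K$. By (2.3) and (3.6), $S'\approx X(\mathcal Q_{l_*})$, so $S'$ is tractable. By (3.5) and a Neumann series, so are $S$, $\Gamma=G_1^{-1}(I+Z^TS')$ and $\Gamma^{-1}$.

Put $U=\Gamma^{-1}(D-CS)\Gamma$. Since $V_Z(I;S')=(I;S)\Gamma$, the matrix $U$ represents $V_Z^{-1}HV_Z$ on the graph of $S'$. It is similar to $D''$ through $(I-S'^TS')^{1/2}$, so (2.4) holds for $U$. It remains to show that $\sum a_jr_j(U)$ is tractable.

By (3.1), the states $z_j=(I;S')r_j(U)x$ solve the chain $Q'_{\alpha_1},Q'_{\alpha_2},\dots$. Hence

$$T_l:=r_\ell(U)^{b^l}=\big(I-Y(\mathcal Q_l)S'\big)^{-1}E(\mathcal Q_l).$$

Lemma 3.7 and a Neumann series give $T_l\approx L_lR_l$ for $l\ge1$. The factors are tractable, with inner dimension $b^{-l}Nb^{O(1)}$. Group the terms as

$$\sum_ja_jr_j(U)=\Omega_0+\sum_{l=1}^{l_*-1}T_l\Omega_lT_l,$$

where $\Omega_l$ is a combination of the $r_j(U)$ with $j<2\ell b^{l+1}$.

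Let $M_l$ map the input of the chain $\mathcal Q_{l+1}\star\mathcal Q_{l+1}$ to the same combination of its states $x_j$. By Lemma 3.5, it has cost $b^lsb^{O(1)}$. The states $z_j$ above have input $(x;S'T_{l+1}^2x)$, so $\Omega_l=M_l(I;S'T_{l+1}^2)$. In particular, $\Omega_0$ is tractable. For $l\ge1$,

$$T_l\Omega_lT_l\approx L_l\,\big[R_l\,M_l\,(L_l;S'T_{l+1}^2L_l)\big]\,R_l,$$

and the bracket is tractable by Lemma 3.6(b).

The preprocessing in Lemmas 2.4, 3.2 and 3.4 takes $Nsb^{O(1)}$ operations. So does the evaluation by Lemma 3.6(a). □

We can now prove the main theorem.

**Theorem 3.2.** *Let $K$ satisfy (1.3), and let $0<\varepsilon<1/2$. With high probability, all entries of the following matrices can be computed with error at most $\varepsilon$ in*

$$Ns\exp\big(O(\sqrt{\Lambda\log\Lambda})\big)$$

*operations.*

*(a) For $\alpha\ge1$ and $k\ge1$: the layer $Q_\alpha^{\star k}$, and in particular the ALI iterate $X_k$. Here $\Lambda=\log(N\alpha k/\varepsilon)$.*

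*(b) For $t\ge0$: the layer $Q(t)$ of the relation $z_1=e^{-tH}z_0$, and in particular the solution $X(t)=X(Q(t))$ of (1.2). Here $\Lambda=\log(N(2+t)/\varepsilon)$.*

*Proof.* (a) Replace $K$ by $(1-\eta)K+\eta I$ with $\eta=\varepsilon/(100k^2)$. This changes $Q_\alpha$ by at most $2\eta$ in the $\infty$-norm. By Lemma 3.1, it changes $Q_\alpha^{\star k}$ by at most $\varepsilon/2$. Now balance $K$.

Apply Theorem 3.1 with $f=c_\alpha^k$ to the equation and its dual. It shows that

$$P=\begin{pmatrix}0&\Psi\\S&0\end{pmatrix}\quad\text{and}\quad\Delta=\operatorname{diag}\big(c_\alpha(D-CS)^k,\ c_\alpha(A-B\Psi)^k\big)$$

are tractable.

The inverses still needed may be ill conditioned, and we handle them as follows. Suppose $\|Q_a\|\le1-\delta$, $\rho(Q_a,Q_b)\le1/8$ and $\|Y\|\le1$. Put

$$\Xi=I-(I-YQ_b)(I-YQ_a)^{-1}.\tag{3.8}$$

Then $(I-\zeta\Xi)(I-YQ_a)=I-Y(Q_a+\zeta(Q_b-Q_a))$. By Fact 3, $\|(I-\zeta\Xi)^{-1}\|\le5/\delta$ for $|\zeta|\le2$. Cauchy's estimate gives

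$$\|\Xi^j\|\le(5/\delta)\,2^{-j}.\tag{3.9}$$

So $(I-\Xi)^{-1}$ is tractable whenever $\Xi$ is and $1/\delta\le e^{O(\Lambda)}$.

First take $Q_a=\widetilde P_{j_0}$, $Q_b=P$ and $Y=\pm I$. Lemma 1.1(a) applies to $I-Q_a$. It also applies to $\left(\begin{smallmatrix}I&-Q_a\\-Q_a&I\end{smallmatrix}\right)$, which acts as $I+Q_a$ on vectors $(x;-x)$. Hence both matrices $(I\mp P)^{-1}=(I\mp Q_a)^{-1}(I-\Xi)^{-1}$ are tractable, and so is $(I-P^2)^{-1}$.

Let $Q=Q_\alpha^{\star k}$. For all vectors $x,y$, the states

$$z_j=(I;S)\,c_\alpha(D-CS)^jx+(\Psi;I)\,c_\alpha(A-B\Psi)^{k-j}y$$

satisfy (3.1). Comparing input and output gives $Q(I+P\Delta)=P+\Delta$, a discrete form of the two-boundary formula of [10]. It follows that $(I-PQ)(I+P\Delta)=I-P^2$, and so

$$(I-PQ)^{-1}=(I+P\Delta)(I-P^2)^{-1},\qquad Q=(P+\Delta)(I-P^2)^{-1}(I-PQ).\tag{3.10}$$

The first identity shows that $(I-PQ)^{-1}$ is tractable.

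Now use (3.8) with $Q_a=Q$, $Y=P$, and $Q_b$ the sparse approximation from Lemma 3.2. Then $\Xi$ is tractable, and hence so is $I-PQ=(I-\Xi)^{-1}(I-PQ_b)$. By the second identity in (3.10), $Q$ is tractable. Lemma 3.6(a) gives its entries.

(b) We have $\|H\|_\infty\le2$. For small $h$, both $e^{-hH}$ and $c_{2/h}(H)$ are $I+O(h)$, and they differ by $O(h^3)$ in the $\infty$-norm. So $Q(h)$ exists, $Q(h)=I+O(h)$, and $\|Q(h)-Q_{2/h}\|_\infty=O(h^3)$. If $t$ is below a small multiple of $\varepsilon$, return $I$.

Otherwise, let $k$ be a large constant multiple of $\lceil(1+t)^3/\varepsilon\rceil$, and put $h=t/k$. By Lemma 3.1, $Q(t)=Q(h)^{\star k}$ exists and

$$\|Q(t)-Q_{2/h}^{\star k}\|_\infty=O(k^2h^3)=O(t^3/k)\le\varepsilon/2.$$

Apply (a) with $\alpha=2/h$. Both $\alpha$ and $k$ are $e^{O(\Lambda)}$.

The graph of $X(Q(t))$ is the image under $e^{tH}$ of the graph of $0$. Differentiating this relation gives (1.2). □

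## 4 Examples

The examples are analytical. No numerical experiments have been carried out.

**Example 1.** Let $-K$ generate any Markov chain with exit rates at most 1. Let a fluid level fall at unit speed in the first $n$ phases and rise at unit speed in the others. Then $Q(t)$ holds the probabilities of leaving the buffer $[0,t]$ at each end and in each phase, after entering it from either end. In particular, $X(t)$ gives the probabilities of returning to level 0 before reaching $t$.

Suppose that the chain has $O(N)$ transitions, and that $t$ and $1/\varepsilon$ are polynomial in $N$. Theorem 3.2 gives all these probabilities in $N^{2+o(1)}$ operations. Corollary 2.1 gives the whole transition matrix $e^{-tK}$ in $N^2\log^{O(1)}N$ operations. The chain may be reducible, have zero drift, or mix exponentially slowly.

**Example 2.** Let $\Sigma$ be the cyclic shift of order $N$, and let $K=I-(1-N^{-2})\Sigma$. This matrix is normal. For $1\le j\le N/2$ it has an eigenvalue $\lambda_j$ with $|\lambda_j|=\Theta(j/N)$ and $\operatorname{Re}\lambda_j=O(j^2/N^2)$. So these spectra lie in no fixed sector inside the right half-plane. Moreover,

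$$1-|r_\ell(\lambda_j)|^2\le\sum_{i=1}^\ell\frac{4\alpha_i\operatorname{Re}\lambda_j}{\alpha_i^2+|\lambda_j|^2}=O(j/N).$$

Thus Lemma 2.2 is sharp up to logarithmic factors. The cyclic iteration needs $\Omega(N)$ cycles here, so it cannot reach our bounds without the compression.

## 5 Concluding remarks

Under (1.3), any ALI iterate with $\alpha\ge1$, the Riccati flow at any finite time, and the exponential of $-K$ can be computed at almost the cost of $N$ sparse solves. All coefficient matrices are fixed in advance, and no fast matrix multiplication is used.

The results have four limitations. The errors are absolute rather than componentwise relative. The arithmetic is exact, and we make no claim of floating-point stability or practical speed. The limit $t=\infty$ is treated only when $K\mathbf 1\ge\eta\mathbf 1>0$. Finally, the overhead is polylogarithmic for $f(K)$ but only subpolynomial for the Riccati flow.

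## References

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford. Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. SODA, 2019. arXiv:1810.02348.

[2] A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. FOCS, 2023. arXiv:2301.13541.

[3] Z.-Z. Bai, X.-X. Guo, S.-F. Xu. Alternately linearized implicit iteration methods for the minimal nonnegative solutions of the nonsymmetric algebraic Riccati equations. Numer. Linear Algebra Appl., 2006, 13: 655–674.

[4] D. A. Bini, B. Iannazzo, B. Meini. Numerical solution of algebraic Riccati equations. SIAM, Philadelphia, 2012.

[5] P. Bougerol. Kalman filtering with random coefficients and contractions. SIAM J. Control Optim., 1993, 31: 942–959.

[6] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. FOCS, 2016. arXiv:1608.03270.

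[7] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. STOC, 2017. arXiv:1611.00755.

[8] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS, 2018. arXiv:1811.10722.

[9] M. B. Cohen, J. Nelson, D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP, 2016.

[10] A. da Silva Soares, G. Latouche. Matrix-analytic methods for fluid queues with finite buffers. Performance Evaluation, 2006, 63: 295–314.

[11] J. Guan, L. Lu. New alternately linearized implicit iteration for M-matrix algebraic Riccati equations. J. Math. Study, 2017, 50: 54–64.

[12] X.-X. Guo, W.-W. Lin, S.-F. Xu. A structure-preserving doubling algorithm for nonsymmetric algebraic Riccati equation. Numer. Math., 2006, 103: 393–412.

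[13] Z.-C. Guo, E. K.-W. Chu, X. Liang. Highly accurate decoupled doubling algorithm for large-scale M-matrix algebraic Riccati equations. arXiv:2011.00471.

[14] L. A. Harris. Bounded symmetric homogeneous domains in infinite dimensional spaces. Lecture Notes in Math. 364, Springer, 1974: 13–40.

[15] R. A. Horn, C. R. Johnson. Topics in matrix analysis. Cambridge University Press, 1991.

[16] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[17] L. Orecchia, S. Sachdeva, N. K. Vishnoi. Approximating the exponential, the Lanczos method and an Õ(m)-time spectral algorithm for balanced separator. STOC, 2012.

[18] R. Peng, D. A. Spielman. An efficient parallel solver for SDD linear systems. STOC, 2014.

[19] T. Penzl. A cyclic low-rank Smith method for large sparse Lyapunov equations. SIAM J. Sci. Comput., 2000, 21: 1401–1418.

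[20] R. Redheffer. On the relation of transmission-line theory to scattering and transfer. J. Math. and Phys., 1962, 41: 1–41.

[21] L. N. Trefethen, J. A. C. Weideman. The exponentially convergent trapezoidal rule. SIAM Rev., 2014, 56: 385–458.

[22] J. A. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015, 8: 1–230.

[23] J. L. Walsh. Interpolation and approximation by rational functions in the complex domain. American Mathematical Society, 1935.

[24] U. Zulfiqar. N-RADI: a low-rank ADI algorithm for large-scale general-form nonsymmetric continuous-time algebraic Riccati equations. arXiv:2604.23208.
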